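\documentclass[preprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Two-Phenotype Competition under Periodic and Markov Payoffs:\\
Sharp Counts of Periodic Polymorphisms and Invasion Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The order in which environments occur affects both polymorphism and the fate of a rare mutant. We study two fixed phenotypes that play a matrix game with positive, bounded payoffs in an infinite population with discrete generations. When the payoffs have period $\ell\ge2$, the equation for periodic polymorphisms can have degree $2^\ell-1$. We prove that, unless every orbit is periodic, there are at most $2\ell-1$ such polymorphisms, of which at most $\ell-1$ are stable. Both bounds are attained, and we determine all possible phase portraits. The same answer holds for cyclical viability selection at a diallelic locus. We then let a finite irreducible Markov chain drive the payoffs, and classify every mutant that ties with the resident when rare. If $g$ is the length of the shortest environmental loop that changes frequencies, invasion tests of order at most $4g-2$ decide the outcome, and this order is optimal for every $g$. A resisted tied mutant that stays rare declines as $t^{-1/m+o(1)}$, and every integer $1\le m\le4g-2$ occurs. Nevertheless, stochastic evolutionary stability, which requires resistance to all mixed mutants, is always decided at second order. The bounds come from the critical points of the selection recursion in the complex plane.
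\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Selection that varies in time can keep two types in a population even when no single environment does so \cite{HJ}. Two basic questions are how many polymorphic states such variation can create, and how to decide whether a rare type invades. In a constant environment, a two-phenotype matrix game has at most one isolated interior equilibrium, and two inequalities decide invasion. In a varying environment, both questions concern long compositions of nonlinear maps.

For periodic environments, Haldane and Jayakar \cite{HJ}, Hoekstra \cite{Hoekstra}, and Nagylaki \cite{Nagylaki} gave conditions under which two alleles are protected from loss. Allahverdyan \textit{et al.}\ \cite{ABH} found up to two interior rest points in an averaged replicator equation with rapidly varying payoffs. For the exact recursion with period $\ell$, counting degrees allows $2^\ell-1$ periodic polymorphisms, and to our knowledge the true maximum has not been determined. The spatial counterpart is known: the diallelic Levene model with $\ell$ demes can have $2\ell-1$ interior equilibria, which is its degree bound \cite{Novak}. In continuous time, periodic cubic differential equations can have arbitrarily many isolated periodic solutions \cite{LinsNeto}.

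For random environments, stochastic local stability \cite{KL} was extended to games by Zheng \textit{et al.}\ \cite{Zheng} and Feng \textit{et al.}\ \cite{Feng}, and Li \textit{et al.}\ \cite{Li} introduced the stochastic Nash equilibrium (SNE). Kroumi \cite{Kroumi} recently completed the local theory for independent, identically distributed payoffs. In that setting, two coefficients decide the fate of a mutant that ties with the resident. A resisted tied mutant declines with exponent $1$ or $1/2$, and the two coefficients characterize the strategies that are stochastically evolutionarily stable (SES). Correlated environments were left open there. In particular, it was not clear whether any bounded number of tests would still suffice.

We answer the two questions together. Each vanishing invasion coefficient of an environmental loop corresponds to a fixed point that has merged with resident fixation, so both questions ask for a count of fixed points with multiplicity. We show that a loop of $\ell$ generations whose map is not the identity has at most $2\ell+1$ of them, including the two fixation states, and we find every configuration that occurs. For a finite irreducible Markov environment, this count terminates the sequence of invasion tests for a tied mutant at order $4g-2$, where $g$ is the length of the shortest loop that changes frequencies. Independent environments have $g=1$, which explains why two tests suffice in \cite{Kroumi}.

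The upper bound starts from Fatou's theorem that every attracting or parabolic basin of a rational map contains a critical point \cite{Milnor}. Counting attractors by critical points is classical for interval maps \cite{Singer}. Selection maps have no critical point at a real frequency in $[0,1]$, and we show that each stable polymorphism needs a complex conjugate pair of them. To prove sharpness we compute a topological degree, for which Fatou's theorem also supplies the compactness. The probabilistic estimates follow Lamperti's method \cite{Lamperti}.

\section{Model and invasion criteria}\label{sec:model}

The population is infinite and well mixed. It contains a resident $x$ and a mutant $y$, each a fixed probability vector on a finite set of pure actions. The fitness matrix $A(t)$ of generation $t$ has its entries in a fixed compact subinterval of $(0,\infty)$. For a matrix $A$, put
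\[
a=y^\T Ay,\qquad b=y^\T Ax,\qquad c=x^\T Ay,\qquad d=x^\T Ax.
\]
Let $q_t$ be the mutant frequency and $z_t=q_t/(1-q_t)$ its odds. Reproduction proportional to fitness gives the recursion of \cite{Zheng,Feng,Kroumi},
\begin{equation}\label{eq:map}
z_{t+1}=f_{A(t)}(z_t),\qquad f_A(z)=z\,\frac{az+b}{cz+d}.
\end{equation}
When $b=c$, this is viability selection at a diallelic locus under random mating, with genotype fitnesses $a,b,d$. We call a generation \emph{balancing} if $bc>ad$, that is, if the relative fitness of the mutant decreases with its frequency.

The environment has a state $J_t$ in a finite set $\mathcal E$. Given the past and $J_t=i$, the pair $(A(t),J_{t+1})$ has a law $P_i$ that depends only on $i$. We assume throughout that the chain $(J_t)$ is irreducible. The matrices may take infinitely many values. A single state gives independent, identically distributed payoffs. A deterministic cycle of $\ell$ states, each with one matrix, gives a periodic environment.

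A \emph{step} is a triple $(i,A,j)$ with $(A,j)$ in the support of $P_i$. A \emph{loop} is a finite sequence of consecutive steps that returns to its first state, and its map is the composition of the maps $f_A$ along it. The loop is \emph{nontrivial} if this map is not the identity. When such loops exist, let
\[
g:=\text{the length of the shortest nontrivial loop}.
\]
Then $g\le|\mathcal E|$. Indeed, a longer loop contains a shorter one, which is either nontrivial or can be deleted without changing the map.

Let $\tau_\varepsilon:=\inf\{t\ge0:q_t\ge\varepsilon\}$. We say that $y$ is \emph{resisted} if, for every sufficiently small $\varepsilon>0$ and every initial state $J_0$,
\[
\lim_{q_0\downarrow0}\Prob_{q_0}(\tau_\varepsilon=\infty,\ q_t\to0)=1.
\]
This is local asymptotic stability in probability of resident fixation. We say that $y$ \emph{escapes} if $\tau_\varepsilon<\infty$ a.s.\ for every sufficiently small $\varepsilon$, every $q_0\in(0,\varepsilon)$, and every $J_0$. As in \cite{Kroumi}, a resident is SES if it resists every other mixed strategy.

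\section{The number of polymorphisms}\label{sec:count}

Consider first a periodic environment with maps $f_1,\dots,f_\ell$ of the form \eqref{eq:map}; the period need not be minimal. The period map $F=f_\ell\circ\dots\circ f_1$ is increasing on $[0,\infty]$, so each of its orbits there converges to a fixed point. If $F$ is not the identity, list these fixed points as
\[
0=p_0<p_1<\dots<p_s=\infty .
\]
The interior ones are the periodic polymorphisms. The multiplicity $\mu_j$ is the order of the zero of $F(z)-z$ at $p_j$, with the coordinate $1/z$ used at infinity.

\begin{result}\label{res:bound}
Let $\ell\ge1$, and suppose that $F$ is not the identity.
\begin{enumerate}
\item[(i)] The total multiplicity $\mu:=\mu_0+\dots+\mu_s$ is at most $2\ell+1$.
\item[(ii)] The number of interior fixed points that attract from at least one side is at most the number of balancing generations. It is also at most $\max\{1,\ell-1\}$.
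\end{enumerate}
\end{result}

The proof is given in Appendix~\ref{app:bound}. Since $F$ can have degree $2^\ell$, counting roots gives only $\mu\le2^\ell+1$. The improvement is possible because each generation can double the degree but adds at most two critical values.

The difference $F(z)-z$ changes sign at an interior fixed point exactly when its multiplicity is odd. The direction of motion is therefore determined everywhere by the list $(\mu_0,\dots,\mu_s)$ and by whether resident fixation attracts, meaning that $F(z)<z$ on $(0,p_1)$. A \emph{portrait} is a list of at least two positive integers together with a choice between attraction and repulsion at $p_0$.

\begin{result}\label{res:portraits}
Let $\ell\ge2$. A portrait occurs in some environment of period $\ell$ if and only if one of the following holds.
\begin{enumerate}
\item[(i)] $\mu\le2\ell$.
\item[(ii)] $\mu=2\ell+1$, and resident fixation attracts if $\mu_0$ is odd and repels if $\mu_0$ is even.
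\end{enumerate}
Each such portrait occurs with $b=c$ in every generation. If $\mu_0\ge2$, it also occurs in an environment with $b=d$ in every generation.
\end{result}

Appendix~\ref{app:bound} proves necessity, and Appendix~\ref{app:sharp} constructs the environments. Taking all multiplicities equal to one gives $2\ell-1$ periodic polymorphisms, of which $\ell-1$ are stable. Simple fixed points persist under perturbation, so these maxima hold on open sets of parameters, both for games and for diploid viability selection.

In a random environment, a polymorphism is an ergodic stationary law of $(J_t,z_t)$ on $\mathcal E\times(0,\infty)$. A \emph{deterministic equilibrium} is a family $(\hat z_i)_{i\in\mathcal E}$ in $(0,\infty)$ with $f_A(\hat z_i)=\hat z_j$ for every step $(i,A,j)$.

\begin{result}\label{res:stationary}
If there is no deterministic equilibrium, then a nontrivial loop exists, and there are at most $g+1$ ergodic stationary laws on $\mathcal E\times(0,\infty)$.
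\end{result}

The proof is in Appendix~\ref{app:bound}. Adding small independent noise to the extremal periodic examples leaves $g-1$ disjoint trapping regions, each carrying a stationary law. The bound is therefore within two of the best possible.

\section{Invasion tests and time scales for tied mutants}\label{sec:tests}

A mutant is \emph{tied} if $b=d$ in every step. For such a mutant, put $\alpha=a/d$, $\beta=c/d$, and $\delta=\beta-\alpha$. The reciprocal odds $w_t=1/z_t$ satisfy
\begin{equation}\label{eq:w}
w_{t+1}=w_t\,\frac{w_t+\beta(t)}{w_t+\alpha(t)}
=w_t+\delta(t)-\frac{\alpha(t)\delta(t)}{w_t+\alpha(t)} .
\end{equation}
If $\delta=0$ in every step, the mutant is \emph{neutral} and its frequency is constant.

Fix any state $o\in\mathcal E$. An \emph{excursion} runs from one visit to $o$ until the next. Successive excursions are independent and identically distributed. Let $T$ be the length of an excursion and $F$ its random map, and expand
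\begin{equation}\label{eq:L}
\log\frac{F(z)}z=\sum_{j\ge1}\lambda_jz^j,\qquad
L_j:=-\frac{\E[\lambda_j]}{\E[T]} .
\end{equation}
We call $L_j$ the invasion coefficient of order $j$. Appendix~\ref{app:tests} shows that these expectations are finite. Let $k$ be the least $j$ with $\Prob(\lambda_j\ne0)>0$.

\begin{result}\label{res:tests}
For a tied mutant that is not neutral, a nontrivial loop exists and $k\le2g-1$. The following conclusions hold.
\begin{enumerate}
\item[(i)] Suppose that the first nonzero number among $L_1,\dots,L_{2k}$ is $L_m>0$. Then the mutant is resisted. For every sufficiently small $\varepsilon$, a.s.\ on $\{\tau_\varepsilon=\infty\}$,
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac{\log q_t}{\log t}=-\frac1m .
\end{equation}
If $m<2k$, then moreover $t\,q_t^m\to1/(mL_m)$ a.s.\ on this event.
\item[(ii)] If the first nonzero number among $L_1,\dots,L_{2k}$ is negative, or if they all vanish, then the mutant escapes.
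\end{enumerate}
\end{result}

The tests stop at order $2k$ because the mean square of the logarithmic increment over an excursion has order $z^{2k}$, and so dominates any drift of higher order. The bound on $k$ comes from Result~\ref{res:bound}. For $|\mathcal E|=1$, Result~\ref{res:tests} reduces to the stability criteria and extinction rates for tied mutants in \cite{Kroumi}.

Georgiou and Wade \cite{GW} and Lo and Wade \cite{LW} classified related random walks with finitely many internal states. Their criteria compare a drift of order $1/w$ with an effective variance, which corresponds to $k=1$ here. The use of excursions from a reference state also appears in \cite{GW}. Higher tests arise when the effective variance vanishes, and the next result shows that all of them are needed.

\begin{result}\label{res:optimal}
\begin{enumerate}
\item[(i)] Let $g\ge1$ and $1\le m\le4g-2$, and prescribe a sign. There is a Markov environment with finitely many $2\times2$ matrices, and a tied mutant with this value of $g$, such that $m\le2k$, $L_1=\dots=L_{m-1}=0$, and $L_m$ has the prescribed sign.
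\item[(ii)] In environments of period $\ell\ge2$, the first nonzero coefficient $L_m$ of a tied mutant can be positive exactly when $m\le2\ell-2$, and negative exactly when $m\le2\ell-1$.
\end{enumerate}
\end{result}

Both results are proved in Appendix~\ref{app:tests}.

\section{Stochastic evolutionary stability in Markov environments}\label{sec:SES}

In this section, expectations of one-generation quantities refer to the stationary law of $A(t)$. The invasion exponent is $Q(y,x)=\E[\log(b/d)]$. A resident $x^\ast$ is an SNE if $Q(y,x^\ast)\le0$ for all $y$. At an SNE, $Q(y,x^\ast)=0$ holds if and only if $y$ is tied \cite[Result~2]{Kroumi}. That statement involves only the law of one matrix, so it applies here.

For a tied mutant, the coefficients of \cite{Kroumi} are
\[
H=\E[\delta],\qquad K=\tfrac12\E[\alpha^2-\beta^2],\qquad V=\E[\delta^2].
\]
Let $S$ be the sum of $\delta(t)$ over an excursion, and put $\sigma^2=\E[S^2]/\E[T]$. When $H=0$, this is the long-run variance $\lim_{t}t^{-1}\operatorname{Var}\sum_{u<t}\delta(u)$. Appendix~\ref{app:SES} shows that
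\begin{equation}\label{eq:L12}
L_1=H,\qquad L_2=K+\frac{V-\sigma^2}2,
\end{equation}
and proves the following criterion.

\begin{result}\label{res:SES}
In a finite irreducible Markov environment, $x^\ast$ is SES if and only if it is an SNE and every tied $y\ne x^\ast$ satisfies
\[
H>0\qquad\text{or}\qquad\bigl[H=0\ \text{ and }\ 2K+V>\sigma^2\bigr].
\]
\end{result}

Thus a particular mutant may need $4g-2$ tests, while evolutionary stability needs two. The reason is that whenever a mutant is resisted only at order three or higher, the strategy halfway between it and the resident escapes. For independent payoffs and $H=0$, we have $\sigma^2=V$, and the criterion becomes that of \cite[Result~8]{Kroumi}.

\section{Examples}\label{sec:examples}

\subsection{Three attractors with two seasons}

Let the heterozygote have fitness $b=c=1$, and let both homozygotes have fitness $a=d=8$ in odd generations and $a=d=1/4$ in even generations. One generation has multiplier $1/a$ at each fixation state and $2a/(1+a)$ at $q=1/2$. Over a period, these multipliers become $1/2$ and $32/45$. Both fixation states and the central polymorphism therefore attract, and two further fixed points separate them. This attains both bounds of Result~\ref{res:bound}. By part (ii) of that result, no choice of fitnesses gives two isolated stable polymorphisms with two seasons.

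\subsection{A correlation threshold for noise-induced stability}

Consider the game $A(t)=2\1\1^\T+\xi_t(I-\1\1^\T/n)$ with $n\ge2$ actions, where $\xi_t=\pm r$ and $0<r<1$. Every mutant ties with $x^\ast=\1/n$, with $\beta=1$ and $\delta=-\xi_t\|y-x^\ast\|^2/2$. For independent, equally likely signs, $x^\ast$ is SES \cite{Kroumi}.

Now let the signs form a symmetric two-state Markov chain with lag-one correlation $\rho\in[-1,1)$. Then $H=0$, $K=V/2$, and $\sigma^2=V(1+\rho)/(1-\rho)$, so
\[
L_2=\frac{1-3\rho}{2(1-\rho)}\,V .
\]
By Result~\ref{res:SES}, $x^\ast$ is SES exactly when $\rho<1/3$. For $\rho\ge1/3$ we have $k=1$, and every distinct mutant escapes by Result~\ref{res:tests}(ii). The threshold depends on neither $r$ nor $n$.

\section{Discussion}

For two phenotypes, the complexity of fluctuating selection grows linearly with the time the environment needs to repeat itself. A period of $\ell\ge2$ generations supports at most $2\ell-1$ isolated polymorphisms, the same maximum as $\ell$ demes in the Levene model \cite{Novak}. Each stable one requires its own generation of negative frequency dependence.

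The same count controls invasion. A tied mutant is either exactly neutral or is decided by order $4g-2$. Temporal structure can slow its extinction to $t^{-1/(4g-2)+o(1)}$, but no further. Correlation can also reverse the outcome without changing the payoff distribution in any one generation, as the threshold $\rho=1/3$ shows.

These results have limitations. The counts rely on there being two phenotypes, and the population is infinite. Our extremal periodic examples fill open sets of parameters, but we do not estimate the size of these sets. Tests of high order matter only when all lower coefficients vanish. We have not determined the exact maximum in Result~\ref{res:stationary}, or extended the mean exit times of \cite{Kroumi} to Markov environments.

\appendix

\section{Counting fixed points}\label{app:bound}

\subsection{Facts from complex dynamics}

Let $F$ be a rational map of degree at least two. We use the following facts \cite[Secs.~4, 8, and 10]{Milnor}.

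\begin{enumerate}
\item[(F1)] A fixed point with multiplier $0<|\lambda|<1$ has one attracting basin. A fixed point with local form $z+\kappa z^\mu+\cdots$, where $\kappa\ne0$ and $\mu\ge2$, has $\mu-1$ parabolic basins. There is one for each direction $v$ with $\kappa v^{\mu-1}<0$, and it consists of the points whose orbits approach the fixed point tangentially to $v$ without reaching it. Distinct basins are disjoint. Each basin $\Omega$ satisfies $F^{-1}(\Omega)=\Omega$ and is a union of components of the Fatou set. The complement of the Fatou set is infinite.

\item[(F2)] Every such basin contains a critical point of $F$, and hence a critical value.

\item[(F3)] Put $\Lambda(u)=\lambda u$ in the attracting case and $\Lambda(u)=u+1$ in the parabolic case. There is a holomorphic $\phi:\Omega\to\C$ with $\phi\circ F=\Lambda\circ\phi$. It maps a forward invariant open set, which every orbit in $\Omega$ enters, conformally onto a domain $D$. In the two cases, $D$ is a disc centered at $0$ or a right half-plane, and $\phi$ is unique up to a multiplicative or an additive constant.
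\end{enumerate}

\subsection{Marked points and weights}

Let $F=f_\ell\circ\dots\circ f_1$ differ from the identity. If $F$ has degree one, then $F(z)=\lambda z$ and $\mu=2$, so we may assume that its degree is at least two. We regard $\infty$ as a real point.

If $ad=bc$, the map \eqref{eq:map} is linear. Otherwise it has degree two, and its critical points solve
\[
acz^2+2adz+bd=0 .
\]
The discriminant is $4ad(ad-bc)$. The critical points are thus a nonreal conjugate pair in a balancing generation, and two negative numbers when $ad>bc$. In particular, $F$ is an analytic diffeomorphism of $(0,\infty)$, and every $p_j$ has a positive multiplier.

For each $i$ and each critical point $\zeta$ of $f_i$, mark the point $f_\ell\circ\dots\circ f_i(\zeta)$. Counted with repetition, there are at most $2\ell$ marked points. By the chain rule, every critical value of $F$ is marked.

Call the intervals $(p_j,p_{j+1})$ \emph{gaps}, and consider all attracting and parabolic basins of $p_0,\dots,p_s$. The orbits in a gap converge monotonically to one of its ends, so each gap lies in exactly one basin. Define the \emph{weight} of a basin as the number of gaps it contains, plus one if it is parabolic. An attracting basin has weight one at an endpoint of $[0,\infty]$ and weight two at an interior point. A parabolic basin contains at most one gap, so it also has weight one or two. The weights add up to
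\begin{equation}\label{eq:weights}
s+\sum_{j=0}^s(\mu_j-1)=\mu-1 .
\end{equation}

\begin{lemma}\label{lem:pair}
A basin of weight two contains both marked points of some balancing generation, and these points are nonreal.
\end{lemma}

\begin{proof}
Such a basin $\Omega$ is invariant under complex conjugation, contains a gap, and contains neither $0$ nor $\infty$. It suffices to find a nonreal critical value in $\Omega$. That value is marked by a nonreal critical point of some $f_i$, and the other critical point of $f_i$ marks its conjugate.

By the uniqueness in (F3), we may normalize $\phi$ to commute with conjugation. Let $\psi:D\to\Omega$ be the inverse of its conformal restriction. Orbits in the gap enter $\psi(D)$, so $\psi$ is positive on some real interval. By reflection, $\psi$ is real on the connected set $D\cap\R$, where it avoids $0$ and $\infty$. Hence
\begin{equation}\label{eq:psi}
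F\circ\psi=\psi\circ\Lambda,\qquad \phi\circ\psi=\mathrm{id},\qquad \psi(D\cap\R)\subset(0,\infty).
\end{equation}

Suppose that all critical values in $\Omega$ are real. We extend $\psi$ to the larger domain $D'=\Lambda^{-1}(D)$ by lifting $\psi\circ\Lambda$ through $F$. Since $\phi$ is real at real points, $\psi\circ\Lambda$ is nonreal on the upper and lower halves of $D'$. It therefore avoids the critical values there. Each half is simply connected, so it carries a lift that agrees with $\psi$ on the corresponding half of $D$.

On $D'\cap\R$, the map $\psi\circ\Lambda$ takes values in $(0,\infty)$. The analytic inverse of $F|_{(0,\infty)}$ gives a third lift on a union of small discs centered on $D'\cap\R$, and this lift equals $\psi$ on $D\cap\R$. By the identity theorem, the three lifts agree on their overlaps. The resulting extension takes values in $F^{-1}(\Omega)=\Omega$ and satisfies \eqref{eq:psi} on $D'$.

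Repeating this step gives a nonconstant holomorphic map $\C\to\Omega$. Since $\Omega$ omits infinitely many points of the sphere, this contradicts Picard's theorem.
\end{proof}

\begin{lemma}\label{lem:all}
If every generation is balancing, the points $p_0,\dots,p_s$ have only one basin in total.
\end{lemma}

\begin{proof}
A balancing map has the form $(a/c)z+\text{const}-\kappa/(z+d/c)$ with $\kappa>0$, so it preserves the upper and lower half-planes. By Montel's theorem, each half-plane lies in one component of the Fatou set of $F$. A basin containing a gap meets both half-planes, and so contains both. It is then dense, which excludes any other basin.
\end{proof}

\begin{proof}[\textbf{Proof of Result~\ref{res:bound}}]
By (F2) and Lemma~\ref{lem:pair}, each basin contains at least as many marked points as its weight. Equation~\eqref{eq:weights} gives $\mu-1\le2\ell$.

An interior fixed point that attracts from at least one side has a basin of weight two. By Lemma~\ref{lem:pair}, distinct such points use distinct balancing generations. Their number is thus at most $\ell-1$ unless every generation is balancing, in which case it is at most one by Lemma~\ref{lem:all}.
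\end{proof}

\begin{proof}[\textbf{Proof of necessity in Result~\ref{res:portraits}}]
Suppose that $\mu=2\ell+1$ and $\ell\ge2$. Then there are $2\ell$ marked points, all of them lie in the basins, and each basin contains exactly as many as its weight. The total weight exceeds two, so some generation is not balancing by Lemma~\ref{lem:all}. Its two marked points are real.

A real marked point cannot lie in a basin of weight two, by Lemma~\ref{lem:pair}. It cannot lie in the basin of a nonreal direction, because its orbit is real. A parabolic basin whose direction points into a gap contains that gap and has weight two. The remaining possibilities are the attracting basin of an endpoint, or the parabolic basin at an endpoint whose direction points out of $[0,\infty]$.

Each endpoint has at most one such basin, and it has weight one. Both endpoints must therefore have one. In particular, $0$ attracts nearby negative numbers. It then attracts nearby positive numbers if and only if $\mu_0$ is odd.
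\end{proof}

\subsection{Proof of Result~\ref{res:stationary}}

If every loop were trivial, transporting one value of $z$ along paths of steps would define a deterministic equilibrium. Hence $g$ is defined.

Let $\nu\ne\nu'$ be ergodic stationary laws. Call an initial point typical for $\nu$ if its empirical distributions converge a.s.\ to $\nu$. By the ergodic theorem, $\nu$-almost every point is typical. Suppose that $(i,z)$ and $(i,z')$ are typical for $\nu$ and $\nu'$, with $z\le z'$. Running both in the same environment gives $\int h\,d\nu\le\int h\,d\nu'$ for every bounded continuous $h$ that is nondecreasing in $z$. If typical points also occurred in the opposite order, the laws would coincide.

Let $I_i(\nu)\subset[0,\infty]$ be the smallest closed interval carrying $\nu(\{i\}\times\cdot)$. We have shown that $I_i(\nu)$ and $I_i(\nu')$ share at most one point, which must be interior. By stationarity and continuity, each step $(i,A,j)$ maps $I_i(\nu)$ into $I_j(\nu)$. If the two intervals met at one state, they would meet at every state, and the common points would form a deterministic equilibrium. If one $I_i(\nu)$ were a single point, injectivity and irreducibility would give the same contradiction.

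Let $F$ be the map of a nontrivial loop of length $g$ at a state $i$. The intervals $I_i(\nu)$ are disjoint, nondegenerate, and mapped into themselves by $F$. Each therefore contains a fixed point that attracts from at least one side. For $g\ge2$, Result~\ref{res:bound}(ii) allows $g-1$ such interior points, in addition to the two endpoints. For $g=1$, there are at most two gaps and so at most two such points. \qed

\section{Construction of all portraits}\label{app:sharp}

We first construct a composition of $\ell$ real quadratic maps with a fixed point of multiplicity $2\ell+1$. We then split this point as required, and change coordinates to make all fitnesses positive.

\subsection{A fixed point of maximal multiplicity}

Define
\[
U(w)=w+\frac1w,\qquad h_{r,v}(w)=w-\frac r{w-v}=w-\sum_{p\ge0}rv^pw^{-p-1}.
\]
For $n\ge0$ and $\theta=(r_1,v_1,\dots,r_n,v_n)\in\Theta_n:=((0,\infty)\times\R)^n$, expand at infinity
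\[
R_\theta:=U\circ h_{r_n,v_n}\circ\dots\circ h_{r_1,v_1},\qquad
R_\theta(w)=w-\sum_{j\ge0}e_j(\theta)w^{-j-1}.
\]
Put $u_{i,p}=r_iv_i^p$. Substituting one series into the next gives
\begin{equation}\label{eq:triangular}
e_j=\sum_{i=1}^nu_{i,j}+\Pi_j ,
\end{equation}
where $\Pi_0=-1$, $\Pi_1=0$, and $\Pi_j$ is a polynomial in the $u_{i,p}$ with $p\le j-2$. The shift by two occurs because each factor equals $w(1+O(w^{-2}))$. Setting $u_{i,p}=0$ for one $i$ and all $p$ gives the formulas for the composition without that factor.

Let $E_n=(e_0,\dots,e_{2n-1}):\Theta_n\to\R^{2n}$ and $Z_n=E_n^{-1}(0)$. The set $Z_0$ consists of the empty parameter list.

\begin{lemma}\label{lem:sign}
If $\theta\in Z_n$, then $e_{2n}(\theta)<0$.
\end{lemma}

\begin{proof}
The map $R_\theta$ has degree $2^{n+1}$, so there is a first nonzero coefficient $e_j$, with $j\ge2n$. In the coordinate $z=1/w$, the map is $z+e_jz^{j+3}+\cdots$, which has $j+2$ parabolic basins. It has at most $2n+2$ critical values, including the critical value $2$ of $U$. By (F2), $j=2n$ and every critical value lies in one of these basins. The orbit of $2$ is real, so some real direction attracts. As $j+3$ is odd, this forces $e_j<0$.
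\end{proof}

The next argument lets one mass $r_i$ escape to infinity, as in the classical theory of extremal moment representations \cite{KS}. We use the excision, product, and homotopy properties of the Brouwer degree \cite{Deimling}.

\begin{lemma}\label{lem:degree}
For $n\ge1$, the set $Z_n$ is compact and $E_n$ has degree $n!$ over $0$. In particular, $Z_n$ is nonempty.
\end{lemma}

\begin{proof}
For $n=1$, the map $E_1=(r-1,rv)$ has the single zero $(1,0)$, with Jacobian determinant one. Let $n\ge2$, assume the claim for $n-1$, and put
\[
\Gamma=\{\theta\in\Theta_n:e_0=\dots=e_{2n-2}=0\}.
\]

\emph{Bounds on $\Gamma$.} The equation $e_0=0$ gives $\sum_iu_{i,0}=1$. Suppose that $1\le j\le n-1$ and that the $u_{i,p}$ with $p\le2j-2$ are bounded on $\Gamma$. Then $e_{2j}=0$ and \eqref{eq:triangular} bound the sum of the nonnegative numbers $u_{i,2j}$. Also, $u_{i,2j-1}^2=u_{i,2j-2}u_{i,2j}$. By induction, all $u_{i,p}$ with $p\le2n-2$ are bounded on $\Gamma$.

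\emph{Ends of $\Gamma$.} Take a sequence in $\Gamma$ that leaves every compact subset of $\Theta_n$. Both $r_i$ and $r_iv_i^2$ are bounded. Along a subsequence, each pair $(r_i,v_i)$ therefore either converges in $(0,\infty)\times\R$ or has $r_i\to0$. The second case occurs at least once, and for each such $i$,
\[
|u_{i,p}|=r_i^{1-p/(2n-2)}\,u_{i,2n-2}^{p/(2n-2)}\longrightarrow0\qquad(p\le2n-3).
\]
The other pairs converge to some $\theta'\in\Theta_{n'}$, where $n'\le n-1$ and $e_j(\theta')=0$ for $j\le2n-3$. Lemma~\ref{lem:sign} excludes $n'\le n-2$. Thus exactly one index $i$ degenerates, and $\theta'\in Z_{n-1}$. Equation~\eqref{eq:triangular} now gives
\begin{equation}\label{eq:ends}
u_{i,2n-2}\longrightarrow-e_{2n-2}(\theta')>0,\qquad
e_{2n-1}=v_i\,u_{i,2n-2}+O(1).
\end{equation}
Since $r_i\to0$, we obtain $|v_i|\to\infty$ and $|e_{2n-1}|\to\infty$.

It follows that $\Gamma\cap\{0\le e_{2n-1}\le M\}$ is compact for every $M\ge0$. Hence $Z_n$ is compact, and the degree of $E_n$ over $(0,\dots,0,M)$ is defined and independent of $M\ge0$.

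\emph{The degree for large $M$.} Choose a relatively compact open neighborhood $O'$ of $Z_{n-1}$ in $\Theta_{n-1}$. Choose $\kappa\in(0,1)$ so that $\kappa<-e_{2n-2}<1/\kappa$ on $Z_{n-1}$, and put $O=O'\times(\kappa,1/\kappa)^2$. On the region $v_i>0$, use the coordinates
\[
(\theta',u,t),\qquad u=r_iv_i^{2n-2},\qquad t=v_i/M,
\]
where $\theta'$ lists the other pairs in order. This change preserves orientation, since moving a pair of coordinates is an even permutation and $\partial(u,t)/\partial(r_i,v_i)>0$.

The $n$ choices of $i$ give $n$ copies of $O$ in $\Theta_n$. For large $M$ they are disjoint, since only $r_i$ is small in the $i$th copy. They also contain all solutions of $E_n=(0,\dots,0,M)$. Indeed, any sequence of solutions with $M\to\infty$ has a subsequence satisfying \eqref{eq:ends}, along which $v_i>0$ eventually and $ut\to1$.

In each copy, \eqref{eq:triangular} shows that, uniformly on $\overline O$ as $M\to\infty$,
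\[
\Bigl(e_0,\dots,e_{2n-2},\frac{e_{2n-1}}M-1\Bigr)\longrightarrow
\bigl(E_{n-1}(\theta'),\ u+e_{2n-2}(\theta'),\ ut-1\bigr).
\]
For $0\le\gamma\le1$, the maps
\[
\bigl(E_{n-1}(\theta'),\ u+(1-\gamma)e_{2n-2}(\theta')-\gamma,\ ((1-\gamma)u+\gamma)t-1\bigr)
\]
have no zero on $\partial O$. They join the limit to $(E_{n-1}(\theta'),u-1,t-1)$, which has degree $(n-1)!$. Summing over the $n$ copies gives $n!$.
\end{proof}

\subsection{Splitting the fixed point}

Let $n=\ell-1\ge1$. For small real $\xi$ and $\eta$, put $R=(1+\xi)R_\theta+\eta$ and
\[
N(z):=zR(1/z)-1=\xi+\eta z-(1+\xi)\sum_{j\ge0}e_j(\theta)z^{j+2}.
\]

\begin{lemma}\label{lem:unfold}
There are $\varrho>0$ and a compact set of parameters $(\xi,\eta,\theta)$, with $|\xi|\le1/2$ and $\theta\in\Theta_n$, that have the following property. For every monic real polynomial $P$ of degree $2\ell$ whose roots are sufficiently close to $0$, some parameter in this set gives $N=P\widetilde N$, with $\widetilde N$ analytic and positive on $[-\varrho,\varrho]$.
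\end{lemma}

\begin{proof}
On the compact set $Z^+=\{(0,0)\}\times Z_n$, we have $N=z^{2\ell}(-e_{2n}+O(z))$. By Lemma~\ref{lem:sign}, we may choose $\varrho$ so that $N/z^{2\ell}$ is holomorphic with positive real part on $|z|\le3\varrho$ for all these parameters.

For parameters near $Z^+$ and $P$ near $z^{2\ell}$, write $N=P\widetilde N+N_0$ on $|z|<2\varrho$, where $N_0$ is a real polynomial of degree below $2\ell$ and
\[
\widetilde N(z)=\frac1{2\pi i}\oint_{|\zeta|=2\varrho}\frac{N(\zeta)\,d\zeta}{P(\zeta)(\zeta-z)} .
\]
Both $\widetilde N$ and $N_0$ depend continuously on $P$ and the parameters. Fix a small, relatively compact open neighborhood $O^+$ of $Z^+$ on whose closure $\widetilde N>0$ on $[-\varrho,\varrho]$ for all $P$ near $z^{2\ell}$.

When $P=z^{2\ell}$, the coefficient vector of $N_0$ is $(\xi,\eta,-(1+\xi)E_n(\theta))$. This map has no zero on $\partial O^+$, and it has nonzero degree by Lemma~\ref{lem:degree}. The same holds for nearby $P$, so $N_0=0$ at some parameter in $O^+$.
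\end{proof}

\begin{proof}[\textbf{Proof of sufficiency in Result~\ref{res:portraits}}]
Choose small numbers $0<\zeta_1<\dots<\zeta_s<\varrho$, and apply Lemma~\ref{lem:unfold} to
\[
P(z)=z^{\mu_0-1}\prod_{j=1}^s(z-\zeta_j)^{\mu_j}\,P_1(z).
\]
Here $P_1$ is monic of degree $2\ell+1-\mu$, with small real roots outside $[0,\zeta_s]$. In the coordinate $z=1/w$, the map $R$ is $z/(1+N(z))$. Its fixed points in $[0,\zeta_s]$ are $0,\zeta_1,\dots,\zeta_s$, with multiplicities $\mu_0,\dots,\mu_s$. The point $0$ attracts from the right exactly when $P>0$ there.

If $\mu\le2\ell$, we obtain either sign by placing one root of $P_1$ to the left or to the right of $[0,\zeta_s]$. If $\mu=2\ell+1$, the sign is $(-1)^{\mu-\mu_0}$, as condition (ii) requires.

It remains to obtain positive fitnesses. Write $R=R_\ell\circ\dots\circ R_1$, with $R_i=h_{r_i,v_i}$ for $i<\ell$ and $R_\ell=(1+\xi)U+\eta$. Put $\hat w_0=1/\zeta_s$ and $\hat w_i=R_i(\hat w_{i-1})$, so that $\hat w_\ell=\hat w_0$. The parameters lie in a fixed compact set. For small $\zeta_s$, each $\hat w_{i-1}$ is therefore to the right of the finite pole of $R_i$, and $R_i'(\hat w_{i-1})>0$.

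The quadratic map $w\mapsto R_i(w+\hat w_{i-1})-\hat w_i$ fixes $0$ and $\infty$, has positive slope at both, and has a negative pole. It can thus be written as
\[
w\,\frac{d_iw+c_i}{b_iw+a_i},\qquad a_i,b_i,c_i,d_i>0,
\]
which is \eqref{eq:map} in the reciprocal odds. These numbers define a $2\times2$ game with $x$ and $y$ as its pure strategies. Its period map on $[0,\infty]$ is a translate of $R$ on $[\hat w_0,\infty]$, so it has the required portrait. If $\mu_0\ge2$, then $\xi=N(0)=0$. Every factor then has slope one at infinity, which means that $b_i=d_i$.

Finally, multiply the odds after generation $i$ by $\chi_i=c_i/b_i$, with $\chi_0=\chi_\ell$. This preserves the portrait and replaces $(a_i,b_i,c_i,d_i)$ by $(a_i\chi_i/\chi_{i-1},\,c_i,\,c_i,\,d_i\chi_{i-1})$. It gives the realization with $b=c$.
\end{proof}

\section{Proofs of Results~\ref{res:tests} and \ref{res:optimal}}\label{app:tests}

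\subsection{The bound on $k$}

A tied step with $\delta\ne0$ has degree two. By irreducibility it lies on a loop, whose map has degree at least two. Thus $g$ is defined.

Suppose that $\lambda_1=\dots=\lambda_{2g-1}=0$ a.s. By continuity, this holds for every excursion made of steps, so every loop at $o$ has a map of the form $z+O(z^{2g+1})$. Let $G$ be the map of a nontrivial loop of length $g$ at a state $i$. Let $G_1$ and $G_2$ be the maps of paths from $o$ to $i$ and from $i$ to $o$. Both $G_2\circ G\circ G_1$ and $G_2\circ G_1$ come from loops at $o$. Hence $G_1^{-1}\circ G\circ G_1=z+O(z^{2g+1})$ near $0$.

The map $G$ then has multiplicity at least $2g+1$ at $0$. It also fixes $\infty$, which contradicts Result~\ref{res:bound}(i). Therefore $k\le2g-1$.

\subsection{Increment estimates}

Let $W'$ be the reciprocal odds after an excursion that starts from $w$, and put $\Delta=\log(W'/w)$. Write $\bar T=\E[T]$ and $v=\E[\lambda_k^2]>0$. Since $\mathcal E$ is finite, $T$ has an exponential tail. Below, $C$ denotes a constant that may change from line to line.

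\begin{lemma}\label{lem:moments}
As $w\to\infty$,
\begin{equation}\label{eq:moments}
\begin{gathered}
\E[\Delta]=\bar T\sum_{j=1}^{2k}L_jw^{-j}+O(w^{-2k-1}),\\
\E[\Delta^2]=vw^{-2k}+O(w^{-2k-1}),\qquad \E|\Delta|^3=O(w^{-3k}).
\end{gathered}
\end{equation}
Moreover, there is $\theta_0>0$ such that, for each fixed $p\ge-\theta_0$,
\begin{equation}\label{eq:power}
\E[W'^{\,p}]-w^p=pw^p\Bigl(\E[\Delta]+\frac p2\,vw^{-2k}+O(w^{-2k-1})\Bigr).
\end{equation}
For $p>0$, we also have $\E[(W'^{\,p}-w^p)^2]=O(w^{2p-2k})$.
\end{lemma}

\begin{proof}
By \eqref{eq:w}, there is $B\ge1$ with two properties. One generation changes $w$ by at most $B$, both for $w>0$ and for complex $|w|\ge B$. It also changes $\log w$ by at most $B$ for $w>0$.

For complex $|w|\ge2BT$, all intermediate values have modulus at least $B$, and $|W'/w-1|\le1/2$. There, $\Delta=-\sum_j\lambda_jw^{-j}$ is holomorphic and bounded by one. Cauchy's estimate gives $|\lambda_j|\le(2BT)^j$, so $\lambda_j$ has all moments. For each $n\ge0$ and all $w>0$, we obtain
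\begin{equation}\label{eq:remainder}
\Bigl|\Delta+\sum_{j=1}^n\lambda_jw^{-j}\Bigr|\le C_nT^{n+2}w^{-n-1}.
\end{equation}
For $w\ge4BT$ this follows by summing the tail of the series. For $w<4BT$ it follows from $|\Delta|\le BT$ and the bounds on $\lambda_j$. Taking $n=2k$, $k$, and $k-1$ proves \eqref{eq:moments}.

Choose $\theta_0$ with $\E[e^{2\theta_0BT}]<\infty$. For $w\ge1$, the number $\max\{1,e^{p\Delta}\}$ is at most $(1+BT)^p$ if $p>0$, and at most $e^{\theta_0BT}$ if $-\theta_0\le p\le0$. We also have $|\Delta|\le CT^{k+1}w^{-k}$ by \eqref{eq:remainder}. Taylor's formula for $e^{p\Delta}$ now gives the remaining claims, since $3k\ge2k+1$.
\end{proof}

Let $W_0,W_1,\dots$ be the reciprocal odds at successive visits to $o$. We condition on $W_0$. Put $w_\varepsilon=(1-\varepsilon)/\varepsilon$, and for a level $M\ge w_\varepsilon$ let $\nu=\inf\{n:W_n\le M\}$. When $M=w_\varepsilon$, the event $\{\tau_\varepsilon=\infty\}$ is contained in $\{\nu=\infty\}$.

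\subsection{Escape}

In case (ii) of Result~\ref{res:tests}, $\E[\Delta]\le Cw^{-2k-1}$ for large $w$. Take a smooth $\varphi\ge0$ on $\R$, with bounded third derivative, that equals $\log X$ for $X\ge2$. With $X=\log w$, \eqref{eq:moments} gives
\[
\E[\varphi(X+\Delta)]-\varphi(X)
=\frac{\E[\Delta]}X-\frac{\E[\Delta^2]}{2X^2}+O(w^{-3k})
\le-\frac{v\,w^{-2k}}{4(\log w)^2}
\]
for $w>w_\varepsilon$, if $\varepsilon$ is small. Take $M=w_\varepsilon$. Then $\varphi(\log W_{n\wedge\nu})$ is a nonnegative supermartingale. Almost surely, it is bounded and its conditional mean decrements are summable. On $\{\nu=\infty\}$, the first property makes $W_n$ bounded, while the second forces $W_n\to\infty$. Hence $\nu<\infty$ a.s., and the mutant escapes.

\subsection{Attraction and extinction rates}

In case (i), choose $0<\theta\le\theta_0$ with $\theta v\le\bar TL_m$. Since $m\le2k$, \eqref{eq:power} gives $\kappa>0$ such that, for small $\varepsilon$ and $w>w_\varepsilon$,
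\begin{equation}\label{eq:drifts}
\E[W'^{-\theta}]\le w^{-\theta}-\kappa w^{-\theta-m},\qquad
\E[W'^{\,m}]\le w^m+C .
\end{equation}
Stopping the first inequality at $\nu$ and summing yields
\begin{equation}\label{eq:stopped}
\Prob(\nu<\infty)\le\Bigl(\frac M{W_0}\Bigr)^\theta,\qquad
\E\sum_{n<\nu}W_n^{-\theta-m}\le\frac{W_0^{-\theta}}\kappa .
\end{equation}

\emph{Exit probability.} Take $M=2w_\varepsilon$. An exit during an excursion that starts at $W_n>M$ requires a length of at least $W_n/(2B)$. This has conditional probability at most $CW_n^{-\theta-m}$. By \eqref{eq:stopped}, the probability of any exit from the first visit to $o$ onward is $O(W_0^{-\theta})$. The time of that visit is finite and does not depend on $q_0$, and $w_t$ changes by at most $B$ per generation. Therefore $\Prob_{q_0}(\tau_\varepsilon<\infty)\to0$ as $q_0\to0$.

\emph{The exponent.} We adapt the moment argument of \cite[Appendix~D]{Kroumi}. Take $M=w_\varepsilon$. The process $X_n=W_n^{-\theta}\1_{\{n<\nu\}}$ is a nonnegative supermartingale. By \eqref{eq:drifts} and Jensen's inequality, its mean $u_n$ satisfies $u_{n+1}\le u_n-\kappa u_n^{1+m/\theta}$. Hence $u_{n+1}^{-m/\theta}\ge u_n^{-m/\theta}+\kappa m/\theta$ as long as $u_{n+1}>0$, and so $u_n\le Cn^{-\theta/m}$.

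The process $W_{j\wedge\nu}^m+C(n-j)$, for $0\le j\le n$, is also a nonnegative supermartingale. For each $\eta>0$, the maximal inequality gives
\[
\Prob\Bigl(\sup_{j\ge n}X_j>n^{\eta-\theta/m}\Bigr)
+\Prob\Bigl(\max_{j\le n}W_{j\wedge\nu}^m>n^{1+\eta}\Bigr)=O(n^{-\eta}).
\]
Apply the Borel--Cantelli lemma along the powers of two, and let $\eta$ decrease to zero. This gives $W_n=n^{1/m+o(1)}$ a.s.\ on $\{\nu=\infty\}$.

Almost surely, the $n$th visit to $o$ occurs at time $(1+o(1))\bar Tn$, and the following excursion has length $O(\log n)$. Thus $w_t/W_n\to1$ uniformly over that excursion, a.s.\ on $\{\nu=\infty\}$. This proves \eqref{eq:rate}. In particular, $q_t\to0$ a.s.\ on $\{\tau_\varepsilon=\infty\}$, so the mutant is resisted.

\emph{The constant.} For $m<2k$ we use a law of large numbers of the type proved for Lamperti processes in \cite{MW}. On $\{\nu=\infty\}$, the conditional mean of $W_{n+1}^m-W_n^m$ tends to $m\bar TL_m$ by \eqref{eq:power}. Its conditional variance is at most $CW_n^{2m-2k}=n^{2-2k/m+o(1)}$. Since $2k/m>1$, these variances divided by $n^2$ are summable. Martingale convergence and Kronecker's lemma give $W_n^m/n\to m\bar TL_m$ a.s.\ on this event. Hence $t\,q_t^m\to1/(mL_m)$, which completes the proof of Result~\ref{res:tests}. \qed

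\subsection{Proof of Result~\ref{res:optimal}}

In a periodic environment, the first nonzero coefficient has order $m=\mu_0-1$, and it is positive exactly when resident fixation attracts. Since $\mu\ge m+2$, Result~\ref{res:portraits} gives the restrictions in (ii). Its tied realizations of the list $(m+1,1)$ give the converse.

For (i), take a tied loop of length $g$ with $\mu_0=2g$. It exists by (ii) if $g\ge2$, and any tied step with $\delta\ne0$ serves if $g=1$. Denote its coefficients in \eqref{eq:L} by $\lambda_j'$. The first nonzero one is $\lambda'_{2g-1}$.

Take a second tied loop of length $n=4g-2$, with $\beta_i=i$ and $\alpha_i$ close to $i$, and denote its coefficients by $\lambda_j''$. When $\alpha_i=i$ for all $i$, every factor is the identity, and
\[
\frac{\partial\lambda_j''}{\partial\alpha_i}=(-i)^{j-1}\qquad(1\le i,j\le n).
\]
This Vandermonde matrix is invertible. For small $\eta>0$, the inverse function theorem gives positive $\alpha_i$ such that
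\[
\lambda_j''=-\eta\bigl(\lambda_j'\pm\1_{\{j=m\}}\bigr)\qquad(1\le j\le n).
\]
Join the loops at a single state $o$. At each visit to $o$, follow the first loop with probability $\eta/(1+\eta)$, and otherwise follow the second. Then
\[
\E[\lambda_j]=\mp\frac\eta{1+\eta}\1_{\{j=m\}}\qquad(1\le j\le n).
\]
The shortest nontrivial loop has length $g$, and $k=\min\{m,2g-1\}$, so $m\le2k$. \qed

\section{Proof of Result~\ref{res:SES}}\label{app:SES}

\emph{Nonzero invasion exponent.} Equation~\eqref{eq:map} gives $\log(z_{t+1}/z_t)=\log(b/d)+O(z_t)$ uniformly over steps. Suppose that $Q\ne0$, and choose $\varepsilon$ so that the error is at most $|Q|/2$ before exit. The time averages of $\log(b/d)$ converge a.s.\ to $Q$.

If $Q>0$, nonexit would force $z_t\to\infty$, so the mutant escapes. If $Q<0$, then up to exit, $\log(z_t/z_0)$ is bounded above by a process that does not depend on $q_0$ and tends to $-\infty$ a.s. This process has a finite supremum, so the mutant is resisted. Hence every SES is an SNE, and at an SNE only tied mutants need to be examined.

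\emph{The first two coefficients.} Let $S'$ be the sum of $\alpha(t)\delta(t)$ over an excursion. By \eqref{eq:w}, $W'=w+S-S'/w+O(w^{-2})$, and so
\[
\lambda_1=-S,\qquad \lambda_2=S'+\tfrac12S^2 .
\]
The mean of a sum over an excursion equals $\bar T$ times the stationary mean of its summand. Since $-\E[\alpha\delta]=K+V/2$, this proves \eqref{eq:L12}.

\emph{Sufficiency.} Under the stated condition, a tied mutant is not neutral and its first nonzero coefficient is $L_1>0$ or $L_2>0$. Since $2\le2k$, it is resisted by Result~\ref{res:tests}(i).

\emph{Necessity.} Let $x^\ast$ be SES and let $y\ne x^\ast$ be tied. This mutant is not neutral, so $V>0$. Result~\ref{res:tests}(ii) excludes $H<0$, and it excludes $H=0$ with $L_2<0$. Suppose that $H=L_2=0$. If $\sigma^2>0$, then $k=1$ and the mutant escapes. Thus $\sigma^2=0$.

For $0<s\le1$, the strategy $y_s=x^\ast+s(y-x^\ast)$ is tied, with $\beta_s=1+s(\beta-1)$ and $\delta_s=s^2\delta$. Its values of $H$ and $\sigma^2$ are also zero. Using $\alpha_s=\beta_s-\delta_s$, we obtain
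\[
L_2(y_s)=-\E[\alpha_s\delta_s]=-s^3\E[\beta\delta]+s^4V .
\]
This vanishes at $s=1$, so it equals $-s^3(1-s)V$. The mutant $y_{1/2}$ therefore escapes, contradicting the assumption that $x^\ast$ is SES. \qed

\begin{thebibliography}{99}
\bibitem{HJ} J. B. S. Haldane and S. D. Jayakar, Polymorphism due to selection of varying direction, J. Genet. \textbf{58}, 237 (1963).
\bibitem{Hoekstra} R. F. Hoekstra, A deterministic model of cyclical selection, Genet. Res. \textbf{25}, 1 (1975).
\bibitem{Nagylaki} T. Nagylaki, Polymorphisms in cyclically-varying environments, Heredity \textbf{35}, 67 (1975).
\bibitem{ABH} A. E. Allahverdyan, S. G. Babajanyan, and C.-K. Hu, Polymorphism in rapidly-changing cyclic environment, arXiv:1910.11628 (2019).
\bibitem{Novak} S. Novak, The number of equilibria in the diallelic Levene model with multiple demes, Theor. Popul. Biol. \textbf{79}, 97 (2011).
\bibitem{LinsNeto} A. Lins Neto, Invent. Math. \textbf{59}, 67 (1980).
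\bibitem{KL} S. Karlin and U. Liberman, Theor. Popul. Biol. \textbf{6}, 355 (1974).
\bibitem{Zheng} X.-D. Zheng, C. Li, S. Lessard, and Y. Tao, Evolutionary stability concepts in a stochastic environment, Phys. Rev. E \textbf{96}, 032414 (2017).
\bibitem{Feng} T.-J. Feng \textit{et al.}, Stochastic evolutionary stability in matrix games with random payoffs, Phys. Rev. E \textbf{105}, 034303 (2022).
\bibitem{Li} C. Li \textit{et al.}, Noise-induced stochastic Nash equilibrium (2025), as cited in \cite{Kroumi}.
\bibitem{Kroumi} D. Kroumi, Stochastic evolutionary stability under random payoffs: Beyond first-order invasion tests, arXiv:2611.41637 (2026).
\bibitem{Milnor} J. Milnor, \textit{Dynamics in One Complex Variable}, 3rd ed. (Princeton University Press, Princeton, 2006).
\bibitem{Singer} D. Singer, Stable orbits and bifurcation of maps of the interval, SIAM J. Appl. Math. \textbf{35}, 260 (1978).
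\bibitem{Lamperti} J. Lamperti, J. Math. Anal. Appl. \textbf{1}, 314 (1960).
\bibitem{GW} N. Georgiou and A. R. Wade, Non-homogeneous random walks on a semi-infinite strip, Stochastic Process. Appl. \textbf{124}, 3179 (2014).
\bibitem{LW} C. H. Lo and A. R. Wade, Non-homogeneous random walks on a half strip with generalized Lamperti drifts, Markov Process. Related Fields \textbf{23}, 125 (2017); arXiv:1512.04242.
\bibitem{KS} S. Karlin and W. J. Studden, \textit{Tchebycheff Systems: With Applications in Analysis and Statistics} (Interscience, New York, 1966).
\bibitem{Deimling} K. Deimling, \textit{Nonlinear Functional Analysis} (Springer, Berlin, 1985), Chap.~1.
\bibitem{MW} M. V. Menshikov and A. R. Wade, Rate of escape and central limit theorem for the supercritical Lamperti problem, Stochastic Process. Appl. \textbf{120}, 2078 (2010).
\end{thebibliography}

\end{document}
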